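# The VC-dimension of piecewise polynomial networks of bounded fan-in is neither linear nor quadratic in the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a network with $W$ parameters, $L$ layers and a piecewise polynomial activation function, the known upper bound on the VC-dimension is quadratic in $L$ and the known lower bound is linear. We show that for networks of bounded fan-in neither order is correct. The VC-dimension is always $O(WL^2/\log L)$, and it can be $\Omega(WL(\log L)^{1/4})$. Improving the upper bound by any unbounded factor would prove that the permanent has no polynomial-size formulas. The argument for the upper bound also strengthens the Montaña–Pardo depth lower bound for parallel computation over the reals. We do not determine the exponent of $L$, and we do not improve the upper bound for wide fully connected networks.

**Keywords:** VC-dimension, neural networks, piecewise polynomial activation functions, arithmetic networks, permanent

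## 1 Introduction

How much capacity does a network gain from depth when the number of parameters is held fixed? In distribution-free learning, the relevant measure of capacity is the following.

**Definition 1 (growth function, VC-dimension).** For a class $\mathcal F$ of real-valued functions, let $\Pi_{\mathcal F}(m)$ be the maximum, over inputs $x_1,\dots,x_m$, of the number of vectors $(\mathbf 1[f(x_i)>0])_{i\le m}$ with $f\in\mathcal F$. The inputs are *shattered* if all $2^m$ vectors occur. The largest size of a shattered set is $\operatorname{VCdim}(\mathcal F)$.

The VC-dimension of a network is that of the class obtained by varying its weights and biases. Bartlett, Harvey, Liaw and Mehrabian (2019) showed that, for piecewise linear activations, its maximum is of order $WL$ up to a logarithmic factor. For piecewise polynomial activations they were left with
$$\Omega(WL\log(W/L))\qquad\text{and}\qquad O(WL^2+WL\log W),$$
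where the upper bound is due to Bartlett, Maiorov and Meir (1998). They remarked that a new technique would be needed to close this gap.

We study the gap for networks in which each unit has a bounded number of incoming edges. The known bounds for this class are $\Omega(WL)$ and $O(WL^2)$. We improve both.

### 1.1 Our results

A *block decomposition* of a network divides its layers into consecutive nonempty intervals, called blocks and numbered $1,\dots,B$. Let $\alpha_b$ be the largest number of proper ancestors that a unit of block $b$ has inside block $b$.

**Theorem 2 (Main upper bound).** *Consider a network with $W$ parameters, $U$ units and $L$ layers. Suppose its activation functions have at most $p\ge2$ pieces, each of degree at most $d\ge1$. Put $\lambda=\log(44U^3)+L\log d$. For every block decomposition,*
$$\operatorname{VCdim}\ \le\ 2W\sum_{b=1}^{B}\bigl(\lambda+(\alpha_b+1)\log p\bigr).\tag{1}$$
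*In particular, if $p$ is constant and the fan-in is at most $\Delta$, where $2\le\Delta\le\lambda$, then*
$$\operatorname{VCdim}=O\Bigl(W\lambda\Bigl(1+\frac{L\log\Delta}{\log\lambda}\Bigr)\Bigr).\tag{2}$$
*If $p$, $d$ and the fan-in are all bounded by constants, then $\operatorname{VCdim}=O(WL^2/\log L)$.*

**Remark 3.** The two earlier upper bounds are the extreme cases of (1). Blocks of one layer give $O(WL\log(pU)+WL^2\log d)$. A single block gives the bound $O(WU\log((d+1)p))$ of Bartlett et al. (2019).

The proof is in Section 2. The saving persists when the fan-in grows slowly. For fixed $p$ and $d\ge2$, bound (2) is $o(WL^2)$ whenever $\Delta=L^{o(1)}$ and $W\le2^{O(L)}$. For $d=1$ and bounded fan-in, it improves $O(WL\log U)$ to $O(WL\log U/\log\log U)$.

For the lower bound, call a piecewise polynomial function $\psi$ *proper* if, among its pieces with nonempty interior, two carry different polynomials and the largest degree $d$ is at least two. Examples are the squared ReLU $\max\{0,x\}^2$ and hard-swish.

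**Theorem 4 (Main lower bound).** *Let $\psi$ be proper, of degree $d$. There is $c>0$ with the following property. For all sufficiently large $L$ and all $W$ with $L^2\le W\le2^{cL}$, some network with activation $\psi$, fan-in at most $4d+4$, at most $L$ layers and at most $W$ parameters has*
$$\operatorname{VCdim}\ \ge\ c\,WL\,(\log\log W)^{1/4}.$$

The proof is in Section 3. It uses bit extraction with a multiplicative encoding of the stored bits. High powers of the stored number then have to be computed only once, and every later round reuses them. Each round reads $n$ bits in depth $o(n)$, using an identity from a recent preprint of Frijio (2026).

Fix a proper $\psi$ and a constant $\Delta\ge4d+4$. Let $\beta(L)$ be the largest value of $\operatorname{VCdim}/W$ among networks with activation $\psi$, fan-in at most $\Delta$ and at most $L$ layers. Theorems 2 and 4 give
$$c\,L(\log L)^{1/4}\ \le\ \beta(L)\ \le\ C\,\frac{L^2}{\log L}.\tag{3}$$
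Any asymptotic improvement on the right would settle a major open problem in algebraic complexity.

**Theorem 5.** *Over $\mathbb C$, the following hold.*

*(a) If $\liminf_{L\to\infty}\beta(L)(\log L)/L^2=0$, then the permanent has no arithmetic formulas of polynomial size.*

*(b) If $\beta(L)=O(L^{2-\varepsilon})$ for some $\varepsilon>0$, then there is $\delta>0$ such that, for all large $N$, the $N\times N$ permanent requires arithmetic circuits of size $2^{N^\delta}$.*

The proof is in Section 4. Our last result fixes the parameters and varies the input.

**Theorem 6.** *Suppose that $p$, $d$ and the fan-in are bounded by constants. If a network with $L$ layers computes $f:\mathbb R^k\to\mathbb R$, then $\{f>0\}$ and $\{f\le0\}$ each have at most $2^{O(kL^2/\log L)}$ connected components. For $k=1$, any proper activation and fan-in $4d+4$, the set $\{f>0\}$ can have $2^{\Omega(L(\log L)^{1/4})}$ components.*

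The proof is in Section 5. A piecewise linear network with one input and bounded fan-in has only $2^{O(L)}$ pieces. This follows from the path count behind the bit extraction barrier of Bartlett et al. (2019). Theorem 6 shows that this bound fails already in degree two.

Three limitations should be kept in mind.

- The gap in (3) is still nearly a factor of $L$.
- Theorem 2 gives nothing new for fully connected networks of width at least $\lambda$.
- The bound of Theorem 4 is smaller than $WL\log W$. We therefore separate piecewise polynomial from piecewise linear networks only in the sense of Theorem 6.

Frijio's preprint is used only for Theorem 4 and the lower bound in Theorem 6.

### 1.2 Related Work

Refining a partition of parameter space layer by layer is the method of Bartlett, Maiorov and Meir (1998), who also introduced bit extraction in this setting. Listing the polynomials that arise under all outcomes of the branches is the method of Goldberg and Jerrum (1995). Theorem 2 applies the second method inside blocks and the first across blocks. Collapsing several levels of bounded fan-in by enumeration is a familiar device for Boolean circuits (Chandra, Stockmeyer and Vishkin, 1984).

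Networks of bounded fan-in with identity, square and step activations simulate division-free *arithmetic networks* (von zur Gathen, 1986), with a constant-factor increase in depth. For that model, Alonso and Montaña (2007) proved a VC-dimension bound quadratic in the depth. Montaña and Pardo (1993) proved that deciding a subset of $\mathbb R^k$ with $2^{kt}$ components needs depth $\Omega(\sqrt t)$, and Gabrielov and Vorobjov (2017) extended this to Betti numbers. Theorem 6 raises the bound for components to $\Omega(\sqrt{t\log t})$. For example, the negative instances of the real knapsack problem form $2^{\Omega(k^2)}$ components (Dobkin and Lipton, 1978). This problem therefore needs depth $\Omega(\sqrt{k\log k})$.

The many real roots of partial theta sums are classical (Hutchinson, 1923). The use of root bounds for shallow circuits with high-powered inputs to prove hardness of the permanent is due to Koiran (2011). Koiran, Portier, Tavenas and Thomassé (2015) gave a version for Newton polygons; see also Hrubeš and Yehudayoff (2021). Theorem 5 follows their strategy. The additional step is Proposition 12, which turns one shallow circuit into a network of large VC-dimension.

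### 1.3 Notation

A network is a directed acyclic graph with one sink. Its sources are input nodes, and its other nodes are *units*. Every edge has a weight and every unit has a bias; these are the $W$ parameters. The *net input* of a unit is its bias plus the weighted sum of the outputs of its predecessors. The sink outputs its net input, and every other unit applies an activation function to it. In our upper bounds, the activation may differ from unit to unit.

The layer of a unit is the length of the longest path reaching it, and $L$ is the layer of the sink. The *fan-in* is the largest in-degree. If it is at most $\Delta$, where $\Delta\ge2$, then $L\le U\le\Delta^L$.

The pieces of an activation function are intervals that partition $\mathbb R$. Their finite endpoints are its *breakpoints*. The *state* of a hidden unit is the piece containing its net input. The state of the sink records whether its net input is positive, so its only breakpoint is $0$. Signs take values in $\{-,0,+\}$, and logarithms are to base two. Constants in lower bounds may depend on $\psi$.

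## 2 Proof of Theorem 2

We use the following form of Warren's theorem (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3).

**Lemma 7.** *Let $P_1,\dots,P_K$ be real polynomials of degree at most $D\ge1$ in $W\le K$ variables. The vector $(\mathbf 1[P_j(a)>0])_{j\le K}$ takes at most $2(2eKD/W)^W$ values.*

The layer-by-layer argument applies this lemma $L$ times and pays for an exponentially large degree each time. The next lemma lets us pay once per block. Write $a$ for the parameter vector and $x$ for the input.

**Lemma 8.** *Fix a block $b$ and an assignment $\sigma$ of states to all units in earlier blocks. There is a set $\mathcal P_{b,\sigma}$ of at most $Up^{\alpha_b+1}$ polynomials in $(a,x)$ with the following properties.*

1. *Each has degree at most $Ld^{L-1}$ in $a$ and at most $d^{L-1}$ in $x$.*
2. *Among the pairs $(a,x)$ for which the earlier units have states $\sigma$, the signs of these polynomials determine the states of all units in block $b$.*

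**Proof.** Let $v$ be a unit of block $b$, and let $A(v)$ be its set of proper ancestors in that block. Let $\tau$ be any assignment of states to $A(v)$, whether or not it can occur. Together, $\sigma$ and $\tau$ assign a piece to every unit that is a proper ancestor of $v$. Replace the activation of each such unit by the polynomial of its assigned piece. The net input of $v$ becomes a polynomial $P_{v,\tau}(a,x)$.

Let $\mathcal P_{b,\sigma}$ consist of all polynomials $P_{v,\tau}-t$, where $t$ is a breakpoint of $v$. There are at most $U$ choices of $v$, at most $p^{\alpha_b}$ of $\tau$, and at most $p-1$ of $t$.

Net inputs in layer $\ell$ have degree at most $\delta_\ell$ in $a$, where $\delta_1=1$ and $\delta_{\ell+1}=1+d\delta_\ell$. Hence $\delta_\ell\le\ell d^{\ell-1}$. Their degree in $x$ is at most $d^{\ell-1}$. This proves property 1.

For property 2, process the units of the block in order of their layers. When we reach $v$, the true states $\tau^*$ of $A(v)$ are already known. The true net input of $v$ is then $P_{v,\tau^*}(a,x)$. The given signs compare this number with every breakpoint of $v$, so they determine the state of $v$. ∎

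**Proof of Theorem 2.** Suppose that $x_1,\dots,x_m$ are shattered. We may assume $y:=m/W\ge1$, since otherwise (1) is immediate. Put $D=Ld^{L-1}$.

We construct partitions $\mathcal S_0,\dots,\mathcal S_B$ of $\mathbb R^W$. On each part of $\mathcal S_b$, every unit in the first $b$ blocks will have a constant state on each input $x_i$. Start with $\mathcal S_0=\{\mathbb R^W\}$.

Let $S\in\mathcal S_{b-1}$, and let $\sigma_i$ be the assignment of states that $S$ determines on $x_i$. Split $S$ according to the signs of
$$a\mapsto P(a,x_i),\qquad 1\le i\le m,\quad P\in\mathcal P_{b,\sigma_i}.$$
By Lemma 8, the new parts have the required property. A three-valued sign is determined by the indicators of $P>0$ and $-P>0$. Apply Lemma 7 to these polynomials and their negatives, padding the list to length $2mUp^{\alpha_b+1}\ge W$. The number of parts into which $S$ is split is at most
$$2\bigl(4eUDp^{\alpha_b+1}y\bigr)^W\le\bigl(8eUDp^{\alpha_b+1}y\bigr)^W.$$

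Each part of $\mathcal S_B$ gives a single labelling of the inputs, so $2^m\le|\mathcal S_B|$. Taking logarithms and dividing by $W$ gives
$$y\le B\log y+\sum_{b=1}^B\bigl(\log(8eUD)+(\alpha_b+1)\log p\bigr).$$
Since $\log u\le u$ for $u>0$, we have $B\log y\le y/2+B\log(2B)$. Therefore
$$y\le2\sum_{b=1}^B\bigl(\log(16eUDB)+(\alpha_b+1)\log p\bigr).$$
As $B\le L\le U$ and $16e<44$, this proves (1).

Now suppose the fan-in is at most $\Delta$. Use blocks of $s$ layers, the last possibly shorter. A path between two units of one block stays in that block and has at most $s-1$ edges. Hence
$$\alpha_b+1\le1+\Delta+\dots+\Delta^{s-1}\le\Delta^s,\tag{4}$$
and (1) gives
$$\operatorname{VCdim}\le2W\lceil L/s\rceil\bigl(\lambda+\Delta^s\log p\bigr).$$
The choice $s=\lfloor\log_\Delta\lambda\rfloor$ proves (2).

If $p,d,\Delta$ are constants, then $\lambda=O(L)$, because $U\le\Delta^L$. For $L\ge\Delta$, the choice $s=\lfloor\log_\Delta L\rfloor$ gives $O(WL^2/\log L)$. ∎

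The same proof bounds the pseudodimension. On input $x_i$, replace the breakpoint $0$ of the sink by the threshold attached to $x_i$.

## 3 Proof of Theorem 4

The construction is based on the partial theta sum
$$\Theta_n(X,q)=\sum_{b=0}^{2^n-1}X^bq^{b^2}.$$
For $n\ge2$, let $\theta(n)$ be the least depth that suffices, for every $q>0$, to compute $\Theta_n(X,q)$ by an arithmetic formula. The formula has binary addition and multiplication gates. Its leaves are complex constants or the powers $X,X^2,X^4,\dots,X^{2^{n-1}}$. Such a formula has fewer than $2^{\theta(n)}$ gates, and
$$\log n\le\theta(n)\le2n.\tag{5}$$
The upper bound comes from expanding the sum. The lower bound holds because $X^{2^n-1}$ is not a product of fewer than $n$ of the given powers.

We need the following result.

**Theorem 9 (Frijio, 2026, Theorem 1.1 and its proof).** *For every sufficiently large $n$ there is an identity*
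$$Y^H\sum_{b=0}^{2^n-1}(-1)^bX^bY^{b^2}=\sum_{i=1}^{k}\prod_{j=1}^{r}F_{ij}(X,Y),$$
*where $H\ge0$ is an integer, each $F_{ij}\in\mathbb Q[X,Y]$ has at most $t$ monomials, and $\log(krt)=O(n/(\log n)^{1/4})$. Moreover, each $F_{ij}$ has degree less than $2^n$ in $X$.*

The last sentence is not part of Frijio's statement, but follows from equation (2.4) and Lemma 4.1 of that paper. Up to a power of $Y$, every factor is a linear combination of products of entries from distinct initial tables. The exponents of $X$ in distinct initial tables occupy disjoint binary positions of an $n$-bit integer, so their sum is less than $2^n$.

Substitute $-X$ for $X$ and $q$ for $Y$, and divide by $q^H$. Each monomial becomes a constant times at most $n$ of the given powers. Evaluating all sums and products by balanced trees yields
$$\theta(n)=O\bigl(n/(\log n)^{1/4}\bigr).\tag{6}$$

It is convenient to build *decision circuits* before building networks. A decision circuit is a real circuit with three kinds of gates: affine gates $\gamma_0+\gamma_1u+\gamma_2v$, product gates $uv$, and step gates $\mathbf 1[u>0]$.

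**Lemma 10.** *Let $\psi$ be proper, of degree $d$. Fix the graph and the gate types of a decision circuit with one output, $S$ gates and depth $T$. There is a network with activation $\psi$, fan-in at most $4d+4$, at most $T+1$ layers and $O(S)$ parameters that has the following property. For any coefficients of the affine gates, and any finite set of inputs on which no step gate receives $0$, some parameter vector reproduces the output of the circuit on that set.*

**Proof.** We represent each gate by a linear combination of at most $2d+2$ units whose net inputs are affine functions of the gate's operands. These operands take only finitely many values.

Choose distinct points $t_0,\dots,t_d$ in the interior of a piece whose polynomial $P$ has degree $d$. By Taylor's formula and the Vandermonde determinant, the translates $P(t_j+u)$ span all polynomials in $u$ of degree at most $d$. For small $\varepsilon>0$, we have $\psi(t_j+\varepsilon u)=P(t_j+\varepsilon u)$ at all relevant values of $u$.

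Thus $d+1$ units represent any polynomial in $u$ of degree at most $d$. This handles affine gates. It also handles product gates, since $4uv=(u+v)^2-(u-v)^2$.

For a step gate, choose a breakpoint $t$ such that the polynomials $P_-$ and $P_+$ immediately to its left and right differ. Let $g=\deg(P_+-P_-)$. Choose $\varepsilon>0$ small, and then $\eta>0$ smaller still. For every relevant $u\neq0$ and every $0\le j\le g$, the point $t+\varepsilon u+j\eta$ then lies in the interior of the piece adjacent to $t$ on the side given by the sign of $u$. Consequently
$$\sum_{j=0}^g(-1)^{g-j}\binom gj(\psi-P_-)(t+\varepsilon u+j\eta)=\kappa\,\mathbf 1[u>0]$$
for a constant $\kappa\ne0$. The terms involving $\psi$ use at most $d+1$ units. The terms involving $P_-$ form a polynomial of degree at most $d$, which uses $d+1$ more.

Each unit reads the representations of at most two operands, so its fan-in is at most $4d+4$. The sink forms the linear combination representing the output gate. Units with no path to the sink are deleted. ∎

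The next lemma is the main building block. Its depth contains the term $n$ only once, regardless of the number $R$ of rounds.

**Lemma 11.** *Let $n\ge2$, $R\ge1$ and $N=2^n$. There are a map $z:\{0,\dots,N-1\}^R\to[1,\infty)$, strictly increasing in lexicographic order, and a decision circuit of depth $O(n+R\theta(n))$ and size $O(Rn2^{\theta(n)})$, such that on input $z(a_1,\dots,a_R)$ the circuit outputs all binary digits of $a_1,\dots,a_R$. On these inputs no step gate receives $0$.*

**Proof.** *The encoding.* Put $Q_R=N^4$, and $Q_i=Q_{i+1}^{4N}$ for $i<R$. Define
$$z_{R+1}=1,\qquad z_i=Q_i^{2a_i}z_{i+1},\qquad z(a_1,\dots,a_R)=z_1.$$
We claim that
$$1\le z_{i+1}\le Q_i^{1/2}\qquad(1\le i\le R).\tag{7}$$
This is clear for $i=R$. If it holds for some $i>1$, then $z_i\le Q_i^{2N}=Q_{i-1}^{1/2}$, so it holds for $i-1$. Raising $a_i$ by one contributes a factor $Q_i^2$, so (7) also shows that $z$ is strictly increasing.

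The circuit works in $R$ rounds. At the start of round $i$ it holds the numbers
$$Z_{i,h}=z_i^{2^h},\qquad 0\le h<n.$$
For $i=1$ these are obtained by $n-1$ squarings.

*Reading $a_i$.* Put $\tau_b=z_i^bQ_i^{-b^2}$. For $b\ne a_i$, inequality (7) gives
$$\frac{\tau_b}{\tau_{a_i}}=Q_i^{-(b-a_i)^2}z_{i+1}^{\,b-a_i}\le Q_i^{-1/2}\le N^{-2}.$$
Hence
$$\sum_{0\le b<N,\ b\ne a_i}\tau_b<\frac{\tau_{a_i}}N.\tag{8}$$

For $0\le\ell<n$, let $s_\ell(b)=\sin\bigl(\pi(b+\tfrac12)/2^\ell\bigr)$. This number is negative exactly when the binary digit of $b$ with weight $2^\ell$ is $1$. Moreover,
$$|s_\ell(b)|\ge\sin(\pi/2^{\ell+1})\ge2^{-\ell}>1/N.$$
By (8), the sum
$$S_{i,\ell}=\sum_{b=0}^{N-1}s_\ell(b)\,\tau_b$$
is nonzero and has the sign of $s_\ell(a_i)$. The corresponding digit of $a_i$ is therefore $a_{i,\ell}=\mathbf 1[-S_{i,\ell}>0]$.

Let $\zeta_\ell=\exp(\pi\sqrt{-1}/2^{\ell+1})$. Then
$$S_{i,\ell}=\operatorname{Im}\bigl(\zeta_\ell\,\Theta_n(\zeta_\ell^2z_i,\,1/Q_i)\bigr).$$
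The powers of $\zeta_\ell^2z_i$ needed by a formula for $\Theta_n$ are constant multiples of the $Z_{i,h}$. Each complex operation takes a constant number of real gates. Treating all $\ell$ in parallel, we obtain the $n$ digits in depth $O(\theta(n))$ and size $O(n2^{\theta(n)})$.

*Removing $a_i$.* The powers for the next round are
$$Z_{i+1,h}=Z_{i,h}\prod_{\ell=0}^{n-1}\Bigl(1+a_{i,\ell}\bigl(Q_i^{-2^{h+\ell+1}}-1\bigr)\Bigr).$$
Each factor is an affine function of one digit. All $n$ products can thus be computed in depth $O(\log n)$ and size $O(n^2)$. By (5), this is within the cost of reading $a_i$. Summing over the rounds proves the lemma. ∎

**Proposition 12.** *Let $\psi$ be proper, of degree $d$. There is $C\ge1$ such that, for all integers $n\ge2$ and $R,M\ge1$, some network with activation $\psi$ and fan-in at most $4d+4$ has*

- *at most $C(n+\log M+R\theta(n))$ layers,*
- *at most $C(M+Rn2^{\theta(n)})$ parameters, and*
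- *VC-dimension at least $MRn$.*

**Proof.** We shatter the pairs $(e_j,e_u)\in\mathbb R^M\times\mathbb R^{Rn}$ of standard basis vectors. Fix a labelling. For each $j$, regard the $Rn$ labels of the pairs $(e_j,\cdot)$ as the digits of an element of $\{0,\dots,2^n-1\}^R$. Let $w_j$ be its encoding from Lemma 11.

On input $(x,x')$, a binary tree of affine gates computes $\sum_jw_jx_j$. Feed this number to the circuit of Lemma 11, obtaining digits $b_1,\dots,b_{Rn}$. A second tree computes $\sum_ux'_ub_u-\tfrac12$. On $(e_j,e_u)$, the result is positive exactly when the label is $1$.

The two trees have total size $O(M+Rn)$ and total depth $O(\log M+\log(Rn))$. Only the coefficients $w_j$ depend on the labelling. Lemma 10 therefore supplies one network that realizes every labelling. ∎

**Proof of Theorem 4.** Let $C$ be as in Proposition 12, and suppose $L^2\le W\le2^{L/(16C)}$. Set
$$n=\lfloor\log W\rfloor,\qquad R=\Bigl\lfloor\frac{L}{8C\theta(n)}\Bigr\rfloor,\qquad M=\Bigl\lfloor\frac W{2C}\Bigr\rfloor.$$
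By (5), $R\ge1$. Since $\log M\le n$, the number of layers is at most $C(2n+R\theta(n))\le L$.

By (6), $Rn2^{\theta(n)}\le L\,W^{o(1)}\le W^{1/2+o(1)}$. Hence there are at most $W$ parameters when $L$ is large. Finally, using (6) again,
$$MRn=\Omega\bigl(WL\,n/\theta(n)\bigr)=\Omega\bigl(WL(\log\log W)^{1/4}\bigr).\qquad∎$$

## 4 Proof of Theorem 5

Let $C$ be as in Proposition 12, and let $2\le n\le L/(16C)$. Apply that proposition with $R=\lfloor L/(8C\theta(n))\rfloor\ge1$ and $M=Rn2^{\theta(n)}$. By (5), $\log M\le3R\theta(n)$, so the network has at most $C(n+4R\theta(n))\le L$ layers. It has at most $2CM$ parameters. Therefore
$$\beta(L)\ge\frac{Rn}{2C}=\Omega\Bigl(\frac{Ln}{\theta(n)}\Bigr).\tag{9}$$

It remains to relate $\theta(n)$ to the permanent. We use three standard facts over $\mathbb C$.

1. Every family in VNP is a projection of permanents of polynomial size (Valiant, 1979).
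2. A formula of size $S$ has an equivalent formula of depth $O(\log S)$ (Brent, 1974).
3. A polynomial of degree $D\ge2$ with a circuit of size $S$ has a formula of depth $O(\log D\cdot\log(SD))$ (Hyafil, 1979).

Consider
$$G_n=\sum_{b\in\{0,1\}^n}\ \prod_{h=0}^{n-1}\bigl(1+b_h(X_h-1)\bigr)\prod_{h,h'=0}^{n-1}\bigl(1+b_hb_{h'}(Y_{h,h'}-1)\bigr).$$
This is a Boolean sum of a polynomial-size formula, so $(G_n)$ belongs to VNP. Its degree is at most $n+n^2$. Substituting $X_h=X^{2^h}$ and $Y_{h,h'}=q^{2^{h+h'}}$ gives $\Theta_n(X,q)$. Thus $\theta(n)$ is at most the formula depth of $G_n$.

For (a), suppose the permanent has polynomial-size formulas. Facts 1 and 2 give $\theta(n)=O(\log n)$. Taking $n=\lfloor L/(16C)\rfloor$ in (9) gives $\beta(L)=\Omega(L^2/\log L)$ for all large $L$. This is the contrapositive of (a).

For (b), take $L=\lceil16Cn\rceil$ in (9). The hypothesis gives $\theta(n)=\Omega(n^\varepsilon)$. By fact 3, every circuit for $G_n$ has size $2^{\Omega(n^\varepsilon/\log n)}$. By fact 1, there is a constant $K$ such that, for large $n$, the polynomial $G_n$ is a projection of the $N\times N$ permanent whenever $N\ge n^K$. Taking $n=\lfloor N^{1/K}\rfloor$ proves (b) with $\delta=\varepsilon/(2K)$. ∎

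## 5 Proof of Theorem 6

We use the following consequence of Basu, Pollack and Roy (2005).

**Lemma 13.** *Given $K\ge1$ polynomials of degree at most $D\ge1$ on $\mathbb R^k$, the sets obtained by prescribing the signs of all of them have at most $(16KD)^k$ connected components in total.*

**Proof of Theorem 6.** Fix the parameters of the network, and let $\Delta\ge2$ bound its fan-in. Use blocks of $\max\{1,\lfloor\log_\Delta L\rfloor\}$ layers, so that $B=O(L/\log L)$. By (4), each set $\mathcal P_{b,\sigma}$ in Lemma 8 has at most $K=2^{O(L)}$ elements. Their degree in the input is at most $D=d^{L-1}$.

Refine the input space block by block, as in Section 2, splitting each part by the signs of the appropriate set $\mathcal P_{b,\sigma}$. By Lemma 13, the final partition has at most $(16KD)^{kB}$ parts. Each part is defined by prescribing the signs of at most $BK$ polynomials, so it has at most $(16BKD)^k$ components.

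Both $\{f>0\}$ and $\{f\le0\}$ are unions of parts. Each therefore has at most
$$(16KD)^{kB}(16BKD)^k=2^{O(kL^2/\log L)}$$
components.

For the second assertion, take the circuit of Lemma 11 with output $a_{R,0}-\tfrac12$. The $2^{Rn}$ encodings increase in lexicographic order, so this output alternates in sign along them. Lemma 10 gives a one-input network with the same values at these points. Its positive set has at least $2^{Rn-1}$ components.

Choose $n=\lfloor cL\rfloor$ and $R=\lfloor2n/\theta(n)\rfloor\ge1$, where $c>0$ is small enough that the network has at most $L$ layers. By (6), $Rn=\Omega(L(\log L)^{1/4})$. ∎
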